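\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sw}{sw}

\title{Matrix experts with switching costs:\\ The minimax price of non-commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{matrix experts problem with switching costs}. In each of $T$ rounds a learner picks a unit vector in $\R^n$, incurs a quadratic loss chosen by an oblivious adversary, and pays $c\ge1$ if the vector has changed. For diagonal losses the minimax regret is $\Theta(\sqrt{cT\log n})$. For general losses, the available upper bounds are either polynomial in $n$ or of order $T^{2/3}$.

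We show that the minimax regret is
\[
\Theta\Big(\sqrt{cT\,\log n\,\log\big(2+\min\{n,\;T/(c\log n)\}\big)}\Big)
\]
whenever $12\log n\le T/c\le e^{\sqrt n}$. The upper bound holds without this restriction. For unit cost and $n\le T\le e^{\sqrt n}$, the rate is $\sqrt T\log n$. Thus $\sqrt T$ regret is compatible with a logarithmic dependence on the dimension, but the ``free matrix lunch'' fails: matrices are harder than vectors by an unbounded factor.

The upper bound is non-constructive. It combines the dual-game approach of Bhatia and Sridharan with a new variance inequality for matrix processes that are almost supermartingales. We give consequences for losses with memory, for the trace-norm ball and for quantum states.
\end{abstract}

\section{Introduction}

Many learning systems act through a direction in a high-dimensional space, such as a portfolio of small variance or an axis on which data are projected. Once a direction is deployed, other components come to depend on it. Replacing it then has a price, however slight the change. The learner must compete with the best direction in hindsight while replacing its own direction rarely.

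When the learner chooses among $n$ experts, this problem is well understood. The minimax regret is $\Theta(\sqrt{T\log n})$ if switching is free, and $\Theta(\sqrt{cT\log n})$ if each switch costs $c$~\cite{KV05,GVW10,AT18}. When the learner chooses a unit vector and switching is free, matrix multiplicative weights attains the same $\sqrt{T\log n}$ rate~\cite{TRW05,WK06,AK07}, although there is now a continuum of experts. Warmuth called this phenomenon a \emph{free matrix lunch} and asked when it occurs~\cite{War07}. It is natural to ask whether it survives switching costs.

Existing tools leave a polynomial gap. The classical low-switching algorithms couple successive distributions over a fixed set of experts. Two nearby density matrices may have no eigenvector in common, so the matrix problem has no small fixed set on which to couple. Using a net of the sphere as the set of experts gives regret $O(\sqrt{cnT\log T})$. Mini-batching matrix multiplicative weights, as in~\cite{ADT12}, gives $O((c\log n)^{1/3}T^{2/3})$. For $n=T$ and $c=1$, the minimax regret was therefore only known, as far as we are aware, to lie between $\sqrt{T\log T}$ and $T^{2/3}\log^{1/3}T$.

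Formally, the adversary fixes symmetric matrices $Z_1,\dots,Z_T$ of operator norm at most one. The learner plays unit vectors $u_1,\dots,u_T$, and its regret is
\begin{equation}\label{eq:reg}
\Reg_T=\sum_{t=1}^T u_t^\top Z_tu_t+c\sum_{t=2}^T\ind[u_t\ne u_{t-1}]-\lmin\Big(\sum_{t=1}^TZ_t\Big).
\end{equation}
We follow the route that Bhatia and Sridharan~\cite{BS20} introduced for online learning with dynamics. We pass to the dual game, in which the law of the losses is known, and study a stable regularized risk minimizer there. No coupling has to be constructed.

\paragraph{Our contributions.} Throughout, let
\[
L=\log\Big(2+\min\Big\{n,\frac{T}{c\log n}\Big\}\Big).
\]
\begin{enumerate}
\item We prove that the minimax regret is $O(\sqrt{cTL\log n})$ for all $n$, $T$ and $c$. In particular it is always $O(\sqrt{cT}\log n)$.
\item We prove a matching lower bound for $12\log n\le T/c\le e^{\sqrt n}$. This settles the switching-cost case of Warmuth's question in the negative. The price of non-commutativity is a factor $\Theta(\sqrt L)$.
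\item We prove a variance inequality for matrix processes whose conditionally expected partial sums are bounded from above only.
\item We obtain $\sqrt T$ regret with logarithmic dependence on the dimension for quadratic losses with memory, and for switching costs on the trace-norm ball and on quantum states.
\end{enumerate}
We do not give an efficient algorithm. For $T/c>e^{\sqrt n}$ our upper and lower bounds differ by a factor $\sqrt{\log n}$.

\section{Related work}

\paragraph{Minimax analysis and dynamics.} The study of regret through minimax duality goes back to~\cite{AABR09,RST10}. Bhatia and Sridharan~\cite{BS20} extended it to policy regret. They bound the value by the dynamic stability of a regularized or mini-batched empirical risk minimizer (ERM) in the dual game, plus a sequential Rademacher complexity. We take this plan from their work. For our problem their mini-batching bound gives the rate $T^{2/3}$. To go further, we regularize by the switching cost itself and bound stability and complexity together.

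\paragraph{Learning with few switches.} Optimal algorithms for experts appear in~\cite{KV05,GVW10,DLN15}, and Altschuler and Talwar~\cite{AT18} treat high-probability bounds and switching budgets. For online convex optimization against an oblivious adversary, the algorithms of~\cite{AHM13,SK21,AKST24} reach the rate $\widetilde O(\sqrt T)$ with polynomial dependence on the dimension. The closest of these to our setting is that of Anava, Hazan and Mannor~\cite{AHM13}, who apply their algorithm to density matrices. Adaptive adversaries behave differently: with unit switching cost they force regret of order $T^{2/3}$ already on a Euclidean ball~\cite{CYLK20,BS20}.

\paragraph{Online learning of matrices.} Free matrix lunches are known for variance minimization~\cite{WK06}, for several algorithms under the logarithmic loss~\cite{KKW11}, and for online PCA~\cite{NKW16}. Other work reduces the running time~\cite{AL17,CDST19} or restricts the feedback~\cite{BOS26}. These results do not control the number of switches.

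\paragraph{Probability and matrix analysis.} Our dyadic variance recursion is of the kind used by Maxwell and Woodroofe~\cite{MW00} and Peligrad and Utev~\cite{PU05}. Matrix concentration is known under mixing assumptions~\cite{BMY15}, which our processes need not satisfy. Our lower bound draws its extra logarithm from the Hilbert matrix, as do the classical examples for triangular truncation~\cite{KP70} and for non-commutative martingale inequalities~\cite{JX05}. Repeating a hard instance in independent phases is a standard device for experts; we implement it with tensor products.

\section{Matrix experts with switching costs}

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. A density matrix is positive semidefinite with unit trace. Logarithms are natural, and $\lesssim$ hides universal constants.

\subsection{Problem setup}

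Let $n\ge2$ and $c\ge1$, and let $\Z$ be the set of real symmetric $n\times n$ matrices of norm at most one. The adversary is oblivious: it knows the learner's algorithm and fixes $Z_1,\dots,Z_T\in\Z$ in advance.

\medskip\noindent On round $t=1,\dots,T$,
\begin{itemize}
\item the learner chooses a unit vector $u_t\in\R^n$, possibly at random;
\item it pays $c$ if $t\ge2$ and $u_t\ne u_{t-1}$;
\item it observes $Z_t$ and pays $u_t^\top Z_tu_t$.
\end{itemize}
This is a problem with dynamics whose state is the previous vector. A fixed vector never pays for switching, so~\eqref{eq:reg} is the policy regret.

\subsection{Minimax regret}

The value of the game is
\[
\V_T(n,c)=\inf_{\text{algorithms}}\ \sup_{Z_{1:T}\in\Z^T}\E[\Reg_T].
\]
A \emph{strategy} is a deterministic algorithm, so that $u_t$ is a function of $Z_{1:t-1}$.

\begin{proposition}[Dual game]\label{prop:dual}
We have $\V_T(n,c)=\sup_{\mathsf P}\min_u\E_{\mathsf P}[\Reg_T]$, where $\mathsf P$ ranges over finitely supported distributions on $\Z^T$ and $u$ over strategies.
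\end{proposition}

The proof is in Appendix~\ref{app:dual}. Because the adversary is oblivious, the dual learner is told the law of the whole sequence at the start.

\section{Upper bounds on the value of the game}

Mini-batching reduces the problem to $c=1$, so we describe that case. Fix $\mathsf P$, let $\F_t=\sigma(Z_{1:t})$, and write $\E_t$ for expectation given $\F_t$.

\paragraph{Regularized ERM.} We minimize the risk over all strategies, with twice the true switching cost as the regularizer:
\begin{equation}\label{eq:rerm}
\hat u\in\operatorname*{argmin}_u\ \E_{\mathsf P}\Big[\sum_{t=1}^Tu_t^\top Z_tu_t+2\sum_{t=2}^T\ind[u_t\ne u_{t-1}]\Big].
\end{equation}
Its regret against all fixed vectors at once is recorded by the matrices
\begin{equation}\label{eq:X}
X_t=\tfrac14\big((\hat u_t^\top Z_t\hat u_t)I-Z_t\big).
\end{equation}
For any sequence $(X_t)$ we write $S(s,t)=\sum_{s<r\le t}X_r$.

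\paragraph{Switch stability.} The minimizer cannot profit from moving to a fixed vector for a while and then returning. The next definition expresses this in terms of matrices.

\begin{definition}
An adapted sequence $X_1,\dots,X_k$ of symmetric matrices on a finite filtered probability space is \emph{switch-stable} if $\|X_t\|\le1$ for all $t$, and $\E_sS(s,\tau)\preceq I$ for every $0\le s\le k$ and every stopping time $\tau$ with $s\le\tau\le k$.
\end{definition}

\begin{proposition}[Stability of the regularized ERM]\label{prop:stable}
Let $\sw(s,\tau)$ count the rounds $r$ with $s+2\le r\le\tau$ and $\hat u_r\ne\hat u_{r-1}$. For every $s$ and every stopping time $s\le\tau\le T$, the sequence~\eqref{eq:X} satisfies
\[
\E_sS(s,\tau)\preceq\big(1-\tfrac12\E_s\sw(s,\tau)\big)I.
\]
In particular it is switch-stable.
\end{proposition}

\paragraph{Local variance.} Let $\Lambda(x,y)=\int_0^1x^\theta y^{1-\theta}d\theta$ be the logarithmic mean. It is homogeneous, nondecreasing in each argument, and equal to $(x-y)/\log(x/y)$ for distinct positive $x,y$. For a positive definite density matrix $\rho$ with eigenvalues $\rho_a$, the Kubo--Mori norm of a square matrix $A$ is given by
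\[
\|A\|_\rho^2=\int_0^1\tr(\rho^\theta A\rho^{1-\theta}A^\top)\,d\theta=\sum_{a,b}\Lambda(\rho_a,\rho_b)A_{ab}^2 .
\]
Here and below, entries are taken in an orthonormal eigenbasis of $\rho$.

\begin{proposition}[Variance of switch-stable sequences]\label{prop:var}
There is a universal constant $C_0\ge1$ with the following property. Let $X_1,\dots,X_k$ be switch-stable $n\times n$ matrices, with $\F_0$ trivial. Put $\Delta=S(0,k)$ and $B=5I-\E\Delta$. Then, for every positive definite density matrix $\rho$,
\begin{subequations}
\begin{align}
\E\|\Delta\|_\rho^2&\le C_0\,k\log(2k)\,\tr(\rho B),\label{eq:var-a}\\
\E\|\Delta\|_\rho^2&\le C_0\,k\log n\,\tr(\rho B)+C_0\log^2(2k)\,\Gamma,\qquad\text{where }\Gamma=\sum_{a,b}\Lambda(\rho_a,\rho_b)B_{bb}.\label{eq:var-b}
\end{align}
\end{subequations}
\end{proposition}

Note that $4I\preceq B\preceq6kI$. These two propositions lead to our first main result.

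\begin{theorem}[Upper bound on value]\label{thm:upper}
For all $n\ge2$, $T\ge1$ and $c\ge1$,
\[
\V_T(n,c)\lesssim\sqrt{cTL\log n}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. Proposition~\ref{prop:var} takes the place of the sequential Rademacher bound in~\cite{BS20}. It says that a large variance must come with a negative drift. In a matrix exponential potential, half of the drift pays for the variance. The other half pays for the switches, which is the reason for the factor two in~\eqref{eq:rerm}.

The choice of norm matters. Each of the $\log k$ dyadic time scales contributes to the standard deviation of $\Delta$. In the usual variance $\E\tr(\rho\Delta^2)$ these contributions can add up to a factor $\log^2k$. The logarithmic mean discounts the $i$th scale, on average, by $1/\sqrt i$, and this leaves a single factor $\log k$.

\section{Lower bounds on the value of the game}

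The factor $L$ in Theorem~\ref{thm:upper} does not appear for classical experts. We now show that it is needed for matrices.

\begin{theorem}[Lower bound on value]\label{thm:lower}
If $12\log n\le T/c\le e^{\sqrt n}$, then
\[
\V_T(n,c)\gtrsim\sqrt{cTL\log n}.
\]
The bound $\V_T(n,c)\gtrsim\sqrt{cT\log n}$ holds for all $T/c\ge12\log n$.
\end{theorem}

In particular, no algorithm for matrix experts has both $O(\sqrt{T\log n})$ ordinary regret and $O(\sqrt{T\log n})$ switches in expectation. Hence the guarantees of the lazy perturbed leader~\cite{KV05} and of the shrinking dartboard~\cite{GVW10} have no exact matrix analogue.

\paragraph{Proof sketch.} It is easier to speak of gains. Fix a vector $e_0$. In each round the adversary draws a fresh random direction $w\perp e_0$. When $w$ is $j\le K$ rounds old, it contributes $(e_0w^\top+we_0^\top)/j$ to the gain matrix. It also contributes a centered penalty $-ww^\top$ for $2K$ rounds.

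After $M$ rounds the best fixed vector has gained about $\sqrt M\log K$, since it collects the full harmonic sum from every direction. A learner that moves towards a recent direction must pay its penalty, which grows linearly in time while the reward grows logarithmically. By Hilbert's inequality, each switch is then worth at most about $\pi^2$. Running this instance on the factors of a tensor product uses up the remaining dimensions. Appendix~\ref{app:lower} has the details.\hfill$\clubsuit$

\section{Examples}\label{sec:examples}

We apply the two theorems to three problems. The proofs are in Appendix~\ref{app:examples}.

\subsection{Quadratic losses with memory}

An oblivious adversary picks functions $f_t(u_{t-m},\dots,u_t)\in[-1,1]$ of unit vectors, for $m<t\le T$, and reveals $f_t$ after round $t$. We assume only that each $f_t(u,\dots,u)$ is a quadratic form in $u$. Let $\V^{\sf mem}_T$ be the minimax policy regret against fixed unit vectors.

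\begin{corollary}\label{cor:mem}
For $1\le m<T$,
\[
\tfrac12\big(\V_{T-m}(n,m)-m\big)\le\V^{\sf mem}_T\le\V_T(n,2m)\lesssim\sqrt{mT}\,\log n.
\]
\end{corollary}

After scaling, this covers the mean-reverting portfolios of~\cite{AHM13}. Their loss is $(\sum_{i=0}^mu_{t-i}^\top y_{t-i})^2-\lambda\sum_{i=0}^m(u_{t-i}^\top y_{t-i})^2$ for price vectors $y_t$. For $|y_t|\le1$, the dependence on the number of assets drops from polynomial to logarithmic.\hfill$\clubsuit$

\subsection{The trace-norm ball}

The learner picks $W_t\in\R^{p\times q}$ of trace norm at most one. It pays $\tr(W_t^\top A_t)$, where $\|A_t\|\le1$, and $c$ per switch.

\begin{corollary}\label{cor:trace}
Against an oblivious adversary, the minimax regret is $O(\sqrt{cT}\log(p+q))$.
\end{corollary}

The case $q=1$ is the Euclidean ball. The $T^{2/3}$ lower bound of~\cite{BS20} on this ball therefore relies on the adversary being adaptive, even when the dimension is polynomial in $T$.\hfill$\clubsuit$

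\subsection{Quantum states}

The learner holds a state $\sigma_t$ of $q$ qubits, that is, a complex density matrix of order $2^q$. It pays $\tr(\sigma_tZ_t)$ for an observable $Z_t$ with $\|Z_t\|\le1$, and $c$ whenever it changes its state. Let $\V_T^{\sf qu}$ be the minimax regret against an oblivious adversary.

\begin{corollary}\label{cor:qu}
For large $q$ and $2^q\le T/c\le\exp(2^{q/2})$, we have $\V_T^{\sf qu}=\Theta(q\sqrt{cT})$.
\end{corollary}

For $q$ classical bits the corresponding value is $\Theta(\sqrt{qcT})$.\hfill$\clubsuit$

\appendix

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

For finitely supported $\mathsf P$, only finitely many histories occur, so the strategies form a finite product of spheres. The expected regret is lower semicontinuous on this compact set, and the minimum is attained. The same holds for~\eqref{eq:rerm}. The inequality ``$\ge$'' follows by averaging over $\mathsf P$ and fixing the learner's random bits.

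For the converse, let $\Z_\delta$ be a finite $\delta$-net of $\Z$. Each strategy gives a bounded vector of regrets indexed by $\Z_\delta^T$. Apply the minimax theorem to the closed convex hull of these vectors and the simplex over $\Z_\delta^T$. This gives a finite mixture of strategies whose expected regret on every sequence in $\Z_\delta^T$ exceeds the dual value by at most $\delta$. Run this mixture on the rounded matrices. Rounding changes the regret by at most $2\delta T$, and we let $\delta\to0$.\qed

\section{Proofs of upper bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

For $\eta>0$ let $\Psi_\eta(Y)=\eta^{-1}\log\tr e^{\eta Y}$. Then $\Psi_\eta\ge\lmax$ and $\Psi_\eta(0)=\eta^{-1}\log n$.

\begin{lemma}\label{lem:smooth}
Let $Y,\Delta$ be symmetric with $\eta\|\Delta\|\le1$, and let $\rho=e^{\eta Y}/\tr e^{\eta Y}$. Then
\[
\Psi_\eta(Y+\Delta)-\Psi_\eta(Y)\le\tr(\rho\Delta)+\eta\|\Delta\|_\rho^2.
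\]
\end{lemma}

We first deduce the theorem from this lemma and Propositions~\ref{prop:stable} and~\ref{prop:var}.

\paragraph{Mini-batching.} Let $b=\lceil c\rceil$. Pad the losses with zeros, average them over batches of $b$ rounds, and run an algorithm for unit cost on the averages. This shows that $\V_T(n,c)\le b\,\V_{\lceil T/b\rceil}(n,1)$. If $T\le c\log n$, a constant strategy already has regret at most $2T\lesssim\sqrt{cTL\log n}$. Otherwise $\lceil T/b\rceil\lesssim T/c$. It thus suffices to treat $c=1$ and $T\ge\log n$.

\paragraph{One block of the dual game.} By Proposition~\ref{prop:dual} it is enough to bound the expected regret of $\hat u$ for a fixed $\mathsf P$. With $Y_t=S(0,t)$, this regret equals $4\lmax(Y_T)$ plus the number of switches.

Cut time into blocks of length $k$, padding the last one with zero matrices. Consider a block $(s,s+k]$ and condition on $\F_s$. Put
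\[
\Delta=S(s,s+k),\qquad B=5I-\E_s\Delta,\qquad\kappa=\E_s\sw(s,\min\{s+k,T\}).
\]
The expected number of switches in the block is at most $1+\kappa$. By Proposition~\ref{prop:stable}, the block is switch-stable and
\begin{equation}\label{eq:B}
B\succeq(4+\kappa/2)I.
\end{equation}
For $\eta\le1/k$, let $\rho=e^{\eta Y_s}/\tr e^{\eta Y_s}$ and $\beta=\tr(\rho B)$. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:step}
\E_s\Psi_\eta(Y_{s+k})-\Psi_\eta(Y_s)\le5-\beta+\eta\,\E_s\|\Delta\|_\rho^2.
\end{equation}
Let $C_1$ be a large universal constant.

\paragraph{Case 1: $T\le C_1n^{12}$.} Take $\eta=1/(2C_0k\log(2k))$. By~\eqref{eq:var-a} and~\eqref{eq:B}, the right side of~\eqref{eq:step} is at most $5-\beta/2\le3-\kappa/4$. Multiply by four, add the switches and sum over the blocks:
\[
\E\Reg_T\le\frac{4\log n}{\eta}+13\Big\lceil\frac Tk\Big\rceil\lesssim k\log(2k)\log n+\frac Tk.
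\]
Put $\bar T=T/\log n\ge1$ and $k=\big\lceil(\bar T/\log(2+\bar T))^{1/2}\big\rceil$. The bound becomes $O(\sqrt{T\log n\,\log(2+\bar T)})$, and in this case $\log(2+\bar T)\lesssim L$.

\paragraph{Case 2: $T>C_1n^{12}$.} Now $L\ge\log n$. Take
\[
k=\big\lceil\sqrt T/\log n\big\rceil,\qquad\eta=\frac1{4C_0k\log n},\qquad\epsilon=k^{-1/2}.
\]
Since $k\ge\sqrt{C_1}\,n^5$, a large enough $C_1$ ensures that
\begin{equation}\label{eq:large}
n^2\log^2(2k)\le\sqrt k/12\qquad\text{and}\qquad\epsilon\log(2k)\le\log n.
\end{equation}
We use the potential $\Psi=(1-\epsilon)\Psi_\eta+\epsilon\Psi_{\epsilon\eta}$. It satisfies $\Psi\ge\lmax$ and $\Psi(0)\le2\eta^{-1}\log n$. Define $\rho'$ and $\beta'$ like $\rho$ and $\beta$, with $\epsilon\eta$ in place of $\eta$.

Work in an eigenbasis of $Y_s$, with eigenvalues $\lambda_b$, and let $g_b=\eta(\lmax(Y_s)-\lambda_b)$. Then $\rho_b\le e^{-g_b}$ and $\rho'_b\ge e^{-\epsilon g_b}/n$. If $g_b\le1/\epsilon$, we have $\sum_a\Lambda(\rho_a,\rho_b)\le n\le en^2\rho_b'$. If $g_b>1/\epsilon$, we have $\Lambda(\rho_a,\rho_b)\le\Lambda(1,e^{-g_b})\le\epsilon$ for every $a$. As $B_{bb}\le6k$, it follows that
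\[
\Gamma\le en^2\beta'+6n^2\epsilon k.
\]
Apply~\eqref{eq:var-b} to $\rho$ and~\eqref{eq:var-a} to $\rho'$. By~\eqref{eq:large},
\[
\eta\,\E_s\|\Delta\|_\rho^2\le\frac\beta4+\frac{\log^2(2k)}k\,\Gamma\le\frac\beta4+\frac{\epsilon\beta'}4+1,
\qquad
\epsilon\eta\,\E_s\|\Delta\|_{\rho'}^2\le\frac{\beta'}4.
\]
Using~\eqref{eq:step} for both learning rates, and then~\eqref{eq:B}, we obtain
\[
\E_s\Psi(Y_{s+k})-\Psi(Y_s)\le6-\tfrac12\big((1-\epsilon)\beta+\epsilon\beta'\big)\le4-\kappa/4.
\]
Summing as before gives $\E\Reg_T\le8\eta^{-1}\log n+17\lceil T/k\rceil\lesssim\sqrt T\log n$.\qed

\paragraph{Proof of Lemma~\ref{lem:smooth}.} We use Stahl's theorem~\cite{Sta13}: if $A$ is Hermitian and $M\succeq0$, there is a nonnegative measure $\mu$ on $[0,\infty)$ such that $\tr e^{A-sM}=\int e^{-sy}d\mu(y)$ for all $s\ge0$. Taking $A=\log\rho$ and $M=I-\eta\Delta$ gives
\[
f(s):=\tr\exp(\log\rho+s\eta\Delta)=\int e^{s(1-y)}d\mu(y)\qquad(s\ge0).
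\]
Since $f$ is smooth at zero, $\mu$ has a finite second moment, and $f^{(j)}(0)=\int(1-y)^jd\mu$ for $j\le2$. The inequality $e^x\le1+x+x^2$ holds for all $x\le1$. Hence $f(1)\le f(0)+f'(0)+f''(0)$. Here $f(0)=1$, and Duhamel's formula gives $f'(0)=\eta\tr(\rho\Delta)$ and $f''(0)=\eta^2\|\Delta\|_\rho^2$. The left side in the lemma equals $\eta^{-1}\log f(1)\le\eta^{-1}(f(1)-1)$.\qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Fix an atom of $\F_s$ and a unit vector $v$. On this atom, modify $\hat u$ so that it plays $v$ in the rounds $s<r\le\tau$. Leave it unchanged elsewhere. The result is a strategy, because $\{r\le\tau\}\in\F_{r-1}$.

The modification removes $\sw(s,\tau)$ switches and adds at most two, in rounds $s+1$ and $\tau+1$. It changes the total loss by $-4v^\top S(s,\tau)v$. Optimality in~\eqref{eq:rerm} therefore gives
\[
0\le-4v^\top\E_s[S(s,\tau)]v+2\big(2-\E_s\sw(s,\tau)\big).
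\]
This holds for every $v$, which is the claim. Also $\|X_t\|\le1/2$.\qed

\subsection{Proof of Proposition~\ref{prop:var}}

The norm $\|\cdot\|_\rho$ comes from an inner product $\langle\cdot,\cdot\rangle_\rho$ and is invariant under transposition. H\"older's inequality gives $\sum\rho_a^\theta\rho_b^{1-\theta}A_{ab}^2\le(\sum\rho_aA_{ab}^2)^\theta(\sum\rho_bA_{ab}^2)^{1-\theta}$. Integrating over $\theta$,
\begin{equation}\label{eq:holder}
\|A\|_\rho^2\le\Lambda\big(\tr(\rho AA^\top),\,\tr(\rho A^\top A)\big).
\end{equation}
For symmetric $A$ this reads $\|A\|^2_\rho\le\tr(\rho A^2)$. The main step is the following deterministic lemma, which bounds up to $\ell$ time scales at the price of one.

\begin{lemma}\label{lem:scales}
Let $\ell\ge1$ be an integer and $\I\subseteq[\ell,2\ell)$ an interval of integers. Let $(D_i)_{i\in\I}$ be symmetric with $\|D_i\|\le2^{i-1}$, and suppose that $\sum_{i\in\I'}D_i\preceq I$ for every subinterval $\I'\subseteq\I$. Then, with $N=3I-\sum_{i\in\I}D_i$,
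\[
\sum_{i\in\I}2^{-i}\|D_i\|_\rho^2\le55\tr(\rho N).
\]
\end{lemma}

We prove the lemma at the end of this section. Write $\beta=\tr(\rho B)\ge4$. Extend the sequence to all integers $t$ by zeros, with $\F_t=\F_0$ for $t<0$ and $\F_t=\F_k$ for $t>k$. By the tower property,
\begin{equation}\label{eq:tower}
\E_rS(s,t)\preceq I\qquad\text{for all integers }r\le s\le t.
\end{equation}
Choose $J$ with $2k\le2^J<4k$. Let $D_t^0=\E_tX_{t+1}$, and for $1\le i<J$ let $D_t^i=\E_tS(t+2^{i-1},t+2^i)$. These matrices vanish unless $-2k<t<k$. Define
\[
\omega_i^2=2^{-i}\sum_t\E\|D_t^i\|_\rho^2,\qquad U_j^2=2^{-j}\sum_t\E\|S(t,t+2^j)\|_\rho^2.
\]
Both $\omega_0$ and $U_0$ are at most $\sqrt k$.

\paragraph{Dyadic recursion.} Split each window of length $2^{j+1}$ at its midpoint $t$. The first half is $\F_t$-measurable, and the second has conditional mean $\sum_{i\le j}D_t^i$. By Cauchy--Schwarz,
\begin{align*}
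2^{j+1}U_{j+1}^2&=2^{j+1}U_j^2+2\sum_{i\le j}\sum_t\E\big\langle S(t-2^j,t),D_t^i\big\rangle_\rho\\
&\le2^{j+1}U_j^2+2\cdot2^{j/2}U_j\sum_{i\le j}2^{i/2}\omega_i.
\end{align*}
Hence $U_{j+1}\le U_j+\frac12\sum_{i\le j}2^{(i-j)/2}\omega_i$. At least $2^{J-1}$ windows of length $2^J$ contain all of $1,\dots,k$, so $\E\|\Delta\|_\rho^2\le2U_J^2$. Summing the recursion gives
\begin{equation}\label{eq:rec}
\big(\E\|\Delta\|_\rho^2\big)^{1/2}\lesssim\sqrt k+\sum_{1\le i<J}\omega_i.
\end{equation}

\paragraph{Bound~\eqref{eq:var-a}.} Let $\I\subseteq[\ell,2\ell)\cap[1,J)$ be an interval. By~\eqref{eq:tower}, Lemma~\ref{lem:scales} applies to $(D_t^i)_{i\in\I}$ for each $t$ and each outcome. Its matrix $N$ has expectation $3I-\E S(s,s')$ for some $s\le s'$. The parts of $\Delta$ before and after $(s,s']$ each have expectation $\preceq I$, so $\E N\preceq B$. Summing over the at most $3k$ relevant values of $t$ gives $\sum_{i\in\I}\omega_i^2\le165k\beta$. By Cauchy--Schwarz,
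\begin{equation}\label{eq:interval}
\sum_{i\in\I}\omega_i\lesssim\sqrt{|\I|\,k\beta}.
\end{equation}
This extends to every interval $\I\subseteq[1,J)$. Indeed, cut $\I$ at the powers of two. Apart from the first and last, the pieces have lengths that are distinct powers of two, so the square roots of all the lengths sum to $O(\sqrt{|\I|})$. Taking $\I=[1,J)$ in~\eqref{eq:interval} and using~\eqref{eq:rec} proves~\eqref{eq:var-a}.

\paragraph{Bound~\eqref{eq:var-b}.} Let $q=\lceil\log_2n\rceil$. By~\eqref{eq:interval}, the indices $i<q$ and $i>J-q$ contribute $O(\sqrt{qk\beta})$ to~\eqref{eq:rec}. For the remaining indices we use stopping times.

Fix a coordinate $a$. Define $v_k=0$ and $v_s=\max\{0,\E_s[(X_{s+1})_{aa}+v_{s+1}]\}$ for $0\le s<k$. This is the optimal stopping value $\max_\tau\E_sS(s,\tau)_{aa}$, so $0\le v_s\le1$. For $1\le p\le k$ put
\[
\alpha_{p,a}=v_{p-1}-\E_{p-1}[(X_p)_{aa}+v_p]\ge0,
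\]
and put $\alpha_{p,a}=0$ for other $p$. Telescoping gives, for $t\le s\le s'$,
\[
-\E_tS(s,s')_{aa}\le1+\E_t\sum_{s<p\le s'}\alpha_{p,a},
\qquad
\E\sum_p\alpha_{p,a}=v_0-\E\Delta_{aa}\le B_{aa}.
\]
Fix $i\ge1$. Let $R=I-D_t^i$ and $\xi_{t,a}=\E_t\sum_{t+2^{i-1}<p\le t+2^i}\alpha_{p,a}$. Then
\[
0\preceq R\preceq2^iI,\qquad R_{aa}\le2+\xi_{t,a},\qquad\sum_t\E\xi_{t,a}\le2^iB_{aa}.
\]
Consequently $R_{ab}^2\le R_{aa}R_{bb}\le4+2\xi_{t,b}+2^i\xi_{t,a}$. We use this for the pairs with $\rho_a\ge\rho_b$, for which $\Lambda(\rho_a,\rho_b)\le\rho_a$. By symmetry,
\[
\|R\|_\rho^2\le8n+4\sum_{a,b}\Lambda(\rho_a,\rho_b)\xi_{t,b}+2^{i+1}n\sum_a\rho_a\xi_{t,a}.
\]
Since $\|D_t^i\|_\rho^2\le2+2\|R\|_\rho^2$, summing over $-2k<t<k$ gives
\[
\omega_i^2\lesssim2^{-i}kn+\Gamma+2^in\beta.
\]
For $q\le i\le J-q$ we have $n\le2^i\le4k/n$. The first and last terms form geometric series, so
\[
\sum_{q\le i\le J-q}\omega_i\lesssim\sqrt k+J\sqrt\Gamma+\sqrt{k\beta}.
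\]
Together with~\eqref{eq:rec}, this proves~\eqref{eq:var-b}.\qed

\paragraph{Proof of Lemma~\ref{lem:scales}.} Put $R_i=I-D_i$. Since $N-R_i=2I-\sum_{j<i}D_j-\sum_{j>i}D_j$, the hypotheses give
\[
0\preceq R_i\preceq2^iI,\qquad R_i\preceq N,\qquad N\succeq2I,\qquad\sum_{i\in\I}R_i\preceq N+\ell I.
\]
Let $h=2^{\ell/2}$. Let $P$ be the spectral projection of $N$ for the eigenvalues above $h$, and let $Q=I-P$. Then $hP\preceq PNP\preceq N$, and $QR_iQ\preceq QNQ$ is at most both $hI$ and $N$. Decompose
\[
D_i=I-PR_iP-R_iQ-QR_i+QR_iQ.
\]
For each of the five terms we bound $\sum_i2^{-i}\|\cdot\|_\rho^2$ in terms of $\gamma=\tr(\rho N)\ge2$, using~\eqref{eq:holder}.
\begin{itemize}
\item The identity contributes at most $\sum_{i\ge1}2^{-i}\le\gamma/2$.
\item We have $(PR_iP)^2\preceq2^iPR_iP$. Also $\sum_iPR_iP\preceq PNP+\ell P\preceq3N$, because $\ell\le2h$. So $PR_iP$ contributes at most $3\gamma$.
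\item We have $(QR_iQ)^2\preceq hN$. So $QR_iQ$ contributes at most $2^{1-\ell}h\gamma\le3\gamma/2$.
\item Let $A=R_iQ$. Then $A^\top A=QR_i^2Q\preceq2^iN$. Moreover $\|R_i^{1/2}QR_i^{1/2}\|=\|QR_iQ\|\le h$, so $AA^\top=R_iQR_i\preceq hR_i\preceq hN$. Therefore
\[
\|A\|_\rho^2\le\Lambda(h,2^i)\,\gamma\le\frac{2^i\gamma}{(i-\ell/2)\log2}\le\frac{3\cdot2^i\gamma}{\ell}.
\]
As $|\I|\le\ell$, each of $R_iQ$ and $QR_i$ contributes at most $3\gamma$.
\end{itemize}
The contributions total at most $11\gamma$. The squared norm of a sum of five terms is at most five times the sum of their squared norms.\qed

\section{Proofs of lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $G_1,\dots,G_N$ be symmetric $D\times D$ matrices of norm at most one, adapted to a filtration on a finite probability space. We say that the sequence has \emph{margin} $g$ if every adapted sequence of density matrices $\sigma_1,\dots,\sigma_N$ satisfies
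\[
\E\Big[\lmax\Big(\sum_tG_t\Big)-\sum_t\tr(\sigma_tG_t)+\sum_{t\ge2}\ind[\sigma_t\ne\sigma_{t-1}]\Big]\ge g.
\]
Note that $\sigma_t$ is allowed to depend on $G_t$.

\begin{lemma}\label{lem:tensor}
Suppose a sequence of length $N$ and dimension $D$ has margin $g$. If $b\le c$ and $m$ are positive integers with $D^m\le n$ and $bmN\le T$, then $\V_T(n,c)\ge bmg$.
\end{lemma}

\begin{lemma}\label{lem:hard}
For all sufficiently large $d$ and all integers $M$ with $d/4\le M\le e^{2\sqrt d}$, there is a sequence of length at most $2M$ and dimension $d+1$ with margin $\sqrt M\log(d)/200$.
\end{lemma}

We first deduce the theorem. Put $b=\lfloor c\rfloor$, $\bar T=T/(c\log n)\ge12$ and $\nu=\min\{n,\bar T\}$.

\paragraph{The classical bound.} Let $G_t=\frac12\operatorname{diag}(\varepsilon_t,-\varepsilon_t)$ for independent uniform signs $\varepsilon_t$. For $t\ge2$, the term $\tr(\sigma_{t-1}G_t)$ has mean zero and $\tr((\sigma_t-\sigma_{t-1})G_t)\le\ind[\sigma_t\ne\sigma_{t-1}]$. Khintchine's inequality gives $\E|\sum_t\varepsilon_t|\ge\sqrt{N/3}$. So the margin is at least $(\sqrt{N/3}-1)/2$, which is at least $\sqrt N/10$ for $N\ge8$.

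Apply Lemma~\ref{lem:tensor} with $m=\lfloor\log_2n\rfloor$ and $N=\lfloor T/(bm)\rfloor\ge8$. This gives $\V_T(n,c)\gtrsim\sqrt{cT\log n}$. It proves the second claim, and also the first when $\nu$ is below any fixed constant.

\paragraph{Large $\nu$.} Take $d=\lfloor\nu\rfloor-1$, $m=\lfloor\log n/\log\nu\rfloor\ge1$ and $M=\lfloor T/(2bm)\rfloor$. Then $(d+1)^m\le n$. Since $m\le\log n$, we have $M\ge\bar T/2-1\ge d/4$.

Also $M\le T/(cm)$. If $\nu=n$, this is at most $e^{\sqrt n}$ by hypothesis. If $\nu=\bar T$, it is at most $2\nu\log\nu$. In both cases $M\le e^{2\sqrt d}$. The two lemmas now give
\[
\V_T(n,c)\gtrsim bm\sqrt M\log d\gtrsim\sqrt{bmT}\,\log\nu\gtrsim\sqrt{cT\log n\,\log\nu},
\]
and $\log\nu\gtrsim L$.\qed

\subsection{Proof of Lemma~\ref{lem:tensor}}

Identify a subspace of $\R^n$ with $(\R^D)^{\otimes m}$, and draw independent copies $G^{(1)},\dots,G^{(m)}$ of the sequence. The adversary plays $m$ phases of $N$ steps, each step lasting $b$ rounds. Throughout step $t$ of phase $p$, the loss matrix acts as $-G_t^{(p)}$ on the $p$th tensor factor and as the identity on the other factors. It equals the identity on the orthogonal complement of the subspace. Any remaining rounds have zero loss. A tensor product of top eigenvectors shows that
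\[
-\lmin\Big(\sum_tZ_t\Big)\ge b\sum_{p=1}^m\lmax\Big(\sum_tG_t^{(p)}\Big).
\]

Fix a strategy, a phase $p$ and an offset $r\in\{1,\dots,b\}$, and condition on the earlier phases. Let $u$ be the vector played in the $r$th round of step $t$, and let $\bar u$ be its projection on the subspace. Let $\sigma_t$ be the partial trace of $\bar u\bar u^\top$ onto the $p$th factor, plus $(1-|\bar u|^2)I/D$. Then $\sigma_t$ is an adapted density matrix, and the loss in this round is at least $-\tr(\sigma_tG_t^{(p)})$. The sequence $(\sigma_t)$ changes at most as often as the learner switches within the phase.

Sum the margin inequality over $r$ and $p$. Each switch is counted at most $b\le c$ times, so $\E\Reg_T\ge bmg$. Proposition~\ref{prop:dual} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:hard}}

Below, $o(1)$ refers to $d\to\infty$, uniformly over the allowed $M$.

\paragraph{Specifying the adversary.} Let $K=\lfloor d^{1/8}\rfloor$ and $N=M+2K\le2M$. Write $\R^{d+1}=\R e_0\oplus\R^d$, and let $\Pi$ be the projection on $\R^d$. Draw $w_1,\dots,w_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $\F_t=\sigma(w_s:s\le t)$. For $1\le j\le2K$ define
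\[
A_j(w)=\frac{\ind[j\le K]}{j}\big(e_0w^\top+we_0^\top\big)-ww^\top+\frac\Pi d,
\]
and let $A_j=0$ for other $j$. We call the three terms the reward, the penalty and the compensation. Note that $\E A_j(w_s)=0$. Set
\[
G_t=\sum_{s=1}^MA_{t-s+1}(w_s),\qquad t=1,\dots,N.
\]
We call $t-s+1$ the age of $w_s$ in round $t$. We first analyze $(G_t)$ and normalize it at the end.

\paragraph{The comparator.} Let $W=\sum_sw_s$, $\Xi_s=w_sw_s^\top-\Pi/d$ and $\Xi=\sum_s\Xi_s$. Let $H=\sum_{j\le K}1/j\ge\frac18\log d$. Then $\sum_tG_t=H(e_0W^\top+We_0^\top)-2K\Xi$. Test this matrix on $(e_0+\hat W)/\sqrt2$, where $\hat W\in\R^d$ is a unit vector with $\langle\hat W,W\rangle=|W|$. We get
\[
\lmax\Big(\sum_tG_t\Big)\ge H|W|-K\|\Xi\|.
\]
We have $\E|W|^2=M$ and $\E|W|^4=M^2+2M(M-1)/d\le2M^2$. By H\"older's inequality, $\E|W|\ge\sqrt{M/2}$.

Next expand $\E\tr\Xi^4$. Terms in which some index occurs only once vanish. For the others we use $\tr\Xi_s^4\le1$, $\E\Xi_s^2\preceq\Pi/d$ and $\tr(\Xi_s\Xi_r\Xi_s\Xi_r)\le\tr(\Xi_s^2\Xi_r^2)$. This gives $\E\tr\Xi^4\le M+3M^2/d\le7M^2/d$, and so $K\,\E\|\Xi\|=o(1)\sqrt M$. For large $d$ we conclude that
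\begin{equation}\label{eq:comp}
\E\lmax\Big(\sum_tG_t\Big)\ge\tfrac1{12}\sqrt M\log d.
\end{equation}

\paragraph{The gain between two switches.} Let $x$ be an $\F_t$-measurable unit vector, and let $\tau$ be a stopping time with $t<\tau\le N+1$. We claim that
\begin{equation}\label{eq:run}
\E_t\sum_{t\le r<\tau}x^\top G_rx\le\pi^2+o(1).
\end{equation}
Put $z_s=\langle x,w_s\rangle$. We treat the directions with $s\le t$ and with $s>t$ separately.

\emph{Directions with $s\le t$.} Let $\ell=\min\{\tau-t,K\}$, and let $\mathcal A$ be the set of those $s\le t$ whose age in round $t$ is at most $K$. Only these earn a reward, and only in the first $\ell$ rounds. Hilbert's inequality~\cite[Chapter IX]{HLP52} states that
\[
\sum_{a\ge1,\ r\ge0}\frac{|y_ay_r'|}{a+r}\le\pi\Big(\sum_ay_a^2\Big)^{1/2}\Big(\sum_r{y_r'}^2\Big)^{1/2}.
\]
With $\zeta^2=\ell\sum_{s\in\mathcal A}z_s^2$, the total reward is therefore at most
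\[
2\sum_{s\in\mathcal A}\sum_{r=0}^{\ell-1}\frac{|z_s|}{(t-s+1)+r}\le2\pi\zeta.
\]
Every $s\in\mathcal A$ has age at most $2K$ during these $\ell$ rounds, so the penalties subtract at least $\zeta^2$. The compensations add at most $(2K)^2/d$. Hence these directions contribute at most $2\pi\zeta-\zeta^2+4K^2/d\le\pi^2+o(1)$, for every outcome.

\emph{Directions with $s>t$.} Let $\phi_s=\sum_jx^\top A_j(w_s)x$. This has mean zero given $\F_{s-1}$, and $\{s\le\tau\}\in\F_{s-1}$. Thus $\sum_{t<s\le\min\{\tau,M\}}\phi_s$ has mean zero given $\F_t$.

The actual contribution is this sum without the terms $(s,j)$ for which $s+j-1\ge\tau$. For each $j$ there are at most $j$ such terms. With $\mu=\max_{s>t}|z_s|$, each of them is at least $-2\mu\ind[j\le K]/j-\mu^2$. Omitting them therefore adds at most $2K\mu+3K^2\mu^2$.

Given $\F_t$, Hoeffding's inequality gives $\Pr(|z_s|\ge y)\le2e^{-dy^2/2}$ for $s>t$. Hence $\E_t\mu^2\lesssim\log(2M)/d\lesssim d^{-1/2}$. Since $K^2\le d^{1/4}$, these directions contribute at most $o(1)$ in expectation. This proves~\eqref{eq:run}.

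By spectral decomposition, \eqref{eq:run} extends from $xx^\top$ to any $\F_t$-measurable density matrix. Now split an adapted sequence $(\sigma_t)$ into maximal constant runs. The event that a run starts at $t$ belongs to $\F_t$, and the first round after that run is a stopping time. Summing over $t$ gives, for large $d$,
\begin{equation}\label{eq:gain}
\E\sum_t\tr(\sigma_tG_t)\le11\Big(1+\E\sum_{t\ge2}\ind[\sigma_t\ne\sigma_{t-1}]\Big).
\end{equation}

\paragraph{Normalization.} Except with probability $M^2e^{-d/(8K^2)}$, all pairs $s\ne r$ satisfy $|\langle w_s,w_r\rangle|\le1/(2K)$. On this event, the Gram matrix of any $2K$ of the directions has norm at most $2$. The rewards in $G_t$ then have norm at most $(2\sum_jj^{-2})^{1/2}\le2$. The penalties and compensations together have norm at most $2$. So $\|G_t\|\le4$ for all $t$.

In every case $\|G_t\|\le4K$. Therefore
\[
\sum_t\E\big[\|G_t\|\,\ind[\|G_t\|>4]\big]\le8KM^3e^{-d/(8K^2)}\le8Ke^{6\sqrt d-d^{3/4}/8}=o(1).
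\]
The matrices $\frac1{11}G_t\ind[\|G_t\|\le4]$ are adapted and have norm at most one. The truncation changes the expectations in~\eqref{eq:comp} and~\eqref{eq:gain} by $o(1)$. So this sequence has margin
\[
\frac{\sqrt M\log d}{132}-1-o(1)\ge\frac{\sqrt M\log d}{200}
\]
for large $d$.\qed

\section{Details of examples}\label{app:examples}

\paragraph{Proof of Corollary~\ref{cor:mem}.} For the upper bound, write $f_t(u,\dots,u)=u^\top Z_tu$ with $Z_t\in\Z$, and set $Z_t=0$ for $t\le m$. Run an algorithm for switching cost $2m$ on these matrices. Call round $t$ \emph{clean} if $u_{t-m}=\dots=u_t$. In a clean round the true loss is $u_t^\top Z_tu_t$, and in any other round it exceeds this by at most $2$. A switch spoils at most $m$ rounds, so the switching costs cover the excess.

For the lower bound, take $Z_{m+1},\dots,Z_T\in\Z$. Let $f_t$ equal $\frac12u_t^\top Z_tu_t$ if its arguments coincide, and $1$ otherwise. Given a learner for these losses, define a second learner that plays $u_t$ in clean rounds and otherwise keeps its previous vector. Consecutive clean rounds with different vectors are separated by at least $m$ rounds that are not clean. In each such round, $2f_t$ exceeds the second learner's loss by at least $1$. This pays $m$ for each of its switches except possibly the first. Its regret with switching cost $m$ is thus at most $m$ plus twice the first learner's policy regret.\qed

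\paragraph{Proof of Corollary~\ref{cor:trace}.} Let $Z_t=\left(\begin{smallmatrix}0&A_t\\A_t^\top&0\end{smallmatrix}\right)$, which has norm at most one. When the matrix experts algorithm plays $u=(x,y)$, play $W=2xy^\top$. Its trace norm is $2|x||y|\le1$, and $\tr(W^\top A_t)=u^\top Z_tu$. In both games the best fixed action has loss $-\|\sum_tA_t\|$. The claim follows from Theorem~\ref{thm:upper} with $n=p+q$.\qed

\paragraph{Proof of Corollary~\ref{cor:qu}.} Let $n=2^q$. Under the identification $\mathbb C^n=\R^{2n}$, a Hermitian matrix becomes a real symmetric matrix with the same quadratic form. Hence $\V_T^{\sf qu}\le\V_T(2n,c)$.

Conversely, restrict the adversary to real matrices. In the first round, and whenever $\sigma_t$ changes, draw a real unit vector $u$ with $\E uu^\top=\operatorname{Re}\sigma_t$, and keep it until the next change. This preserves the expected loss and adds no switches, so $\V_T^{\sf qu}\ge\V_T(n,c)$. In the stated range $L=\Theta(q)$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the claim.\qed

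\end{document}
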